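# A Short Convergence Proof for a Newton-Type Eigensubspace Estimator

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mathew, Reddy, and Dasgupta proposed a Newton-type adaptive algorithm for estimating the minimum eigenvectors of a covariance matrix, and stated a local convergence theorem for it. We give a short proof of convergence, which consists of summing one inequality. The assumption is that the covariance estimates are positive definite and have a positive definite limit. The angle between the estimate and the minimum eigenspace then tends to zero for every initial vector outside a proper linear subspace.**

**The original theorem relies on an unproved assertion about the first iterations, and an exact example shows that it is false under its two stated assumptions alone. We prove it under that assertion, prove it without the assertion when the iteration starts late enough, and give a necessary and sufficient condition for it to hold. For sufficiently large penalty and inflation parameters, we also show that the multiple eigenvector algorithm converges to the set of desired orthogonal eigenvectors from almost every initialization, even if eigenvalues are repeated.**

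## I. INTRODUCTION

Subspace methods for frequency and direction estimation need the eigenvectors of a covariance matrix $R$, while a real time processor has only a running estimate $R(n)$. Mathew, Reddy, and Dasgupta [1] derived a Newton-type algorithm for this setting. Up to a positive scalar, its update is

$$a(n)\ \propto\ R^{-1}(n)\,a(n-1).$$

Their main theorem concerns the approach of $a(n)$ to the eigenspace of the smallest eigenvalue of $R$. The aim of this paper is to establish this convergence as simply as possible.

Earlier analyses of such recursions are of two kinds: i) those which estimate the tangent of the angle between the iterate and the desired subspace; and ii) those which belong to the asymptotic theory of linear difference equations.

The proof in [1] is of the first kind. It bounds the scalar gain and the entries of the perturbed iteration matrix, and then derives a fractional recursion for the tangent. It shows by induction that the tangent stays below one, and finally compares the recursion with a stable linear one. The simplest analysis of this kind known to us is that of Hardt and Price [2, Lemma 2.3 and Theorem 2.4] for the noisy power method. It too needs a lower bound on a denominator, an induction that preserves this bound, and a contraction estimate. For related algorithms for matrix pencils, Mathew and Reddy [3] reported global convergence with probability one, and Nguyen and Yamada [4] analyzed the recursion with the matrices held fixed.

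The second kind goes back to Poincaré [5], and was developed by Coffman [6], Máté and Nevai [7], and Pituk [8], among others. It shows that solutions of an asymptotically constant system separate according to the moduli of the limiting eigenvalues. The alternative in Theorem 1(i) below is of this classical type, and we do not claim the phenomenon as new. Our tool, an indefinite function that increases along solutions, is also classical; see Chetaev [9], Coppel [10], and Lewowicz [11].

The simplification comes from using a *difference* of two norms in place of their ratio, with a free weight $c>0$. After one rescaling of the iterates, this difference eventually increases along every solution, whatever the value of $c$. Summing the increments and varying $c$ gives the limit of the angle. There is no denominator to protect, no induction to keep the iterate in a neighborhood, and no contraction estimate. No result from the papers above is used in the proofs.

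Section II recalls the algorithm. Section III contains the convergence analysis, including the precise sense in which the theorem of [1] is true. Section IV shows that some qualification of that theorem is unavoidable, and Section V concludes.

## II. FORMULATION OF THE ALGORITHM

Let $R$ be a symmetric positive definite matrix of size $N\times N$. Write $R=Q\Lambda Q^T$, with $Q$ orthogonal, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$, and

$$0<\lambda_1=\cdots=\lambda_M<\lambda_{M+1}\le\cdots\le\lambda_N,\qquad M<N. \tag{2.1}$$

The first $M$ columns of $Q$ span the minimum eigenspace $\mathcal S$. We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and the matrix norm it induces.

### A. Single Eigenvector Case

Given $\mu>0$ and $a(0)\ne0$, the algorithm of [1] computes, for $n\ge1$,

$$a(n)=l(n-1)R^{-1}(n)a(n-1), \tag{2.2}$$

$$l(n-1)=\frac{1+\|a(n-1)\|^2}{\frac1{2\mu}+2a^T(n-1)R^{-1}(n)a(n-1)}. \tag{2.3}$$

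The covariance estimate is formed from data vectors $\mathbf x(n)=[x(n),\dots,x(n-N+1)]^T$ by

$$nR(n)=(n-1)R(n-1)+\mathbf x(n)\mathbf x^T(n),\qquad n\ge2, \tag{2.4}$$

with $R(0)=R(1)$ a positive multiple of $I$. Our theorems do not depend on the particular form (2.4).

### B. Multiple Eigenvector Case

To estimate $D\le N$ eigenvectors, $D$ units are run together. The $k$th unit updates $a_k(n)$ by (2.2) and (2.3), with $R(n)$ replaced by the inflated matrix

$$R_k(n)=R(n)+\alpha\sum_{i<k}a_i(n)a_i^T(n),\qquad \alpha>0. \tag{2.5}$$

## III. CONVERGENCE ANALYSIS

We treat a single eigenvector first and then several. Two assumptions are in force throughout:

1) *Positivity:* Every $R(n)$ is symmetric and positive definite.
2) *Ergodicity:* $R^{-1}(n)\to R^{-1}$ as $n\to\infty$.

Both are contained in the hypotheses [1, (4.1), (4.2)].

### A. Single Eigenvector Case

For $z\in\mathbb R^N$, let $z'$ denote its first $M$ entries and $z''$ the remaining ones. With $b(n)=Q^Ta(n)$, the error measure of [1] is

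$$f(n)=\frac{\|b''(n)\|_\infty}{\|b'(n)\|_\infty}\in[0,\infty]. \tag{3.1}$$

Theorem 1 of [1] is the statement

$$\text{there is }\epsilon>0\text{ such that }f(0)<\epsilon\ \text{ implies }\ f(n)\to0. \tag{3.2}$$

Its proof uses the following property, asserted without proof in [1, (4.15)]:

$$\text{for each }m\text{ there is }\epsilon>0\text{ such that }f(0)<\epsilon\ \text{ implies }\ f(m)<1. \tag{3.3}$$

Since $f(n)$ depends only on the direction of $a(n)$, we may replace the positive gain $l(n-1)$ by any positive constant. We choose the harmonic mean $\rho$ of $\lambda_1$ and $\lambda_{M+1}$, so that

$$\frac{\rho}{\lambda_1}=1+\gamma,\qquad \frac{\rho}{\lambda_{M+1}}=1-\gamma,\qquad \gamma=\frac{\lambda_{M+1}-\lambda_1}{\lambda_{M+1}+\lambda_1}>0.$$

Then $b(n)$ is a positive multiple of the solution of the linear recursion

$$z(n)=\rho\,Q^TR^{-1}(n)Q\,z(n-1),\qquad z(0)=Q^Ta(0). \tag{3.4}$$

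The matrix in (3.4) differs from $\rho\Lambda^{-1}$ by

$$e(n)=\rho\,\|Q^TR^{-1}(n)Q-\Lambda^{-1}\|_\infty\to0.$$

For $c>0$, define

$$V_c(z)=c\|z'\|_\infty-\|z''\|_\infty .$$

Thus $f(n)<c$ exactly when $V_c(z(n))>0$. The only estimate we need is the following.

*Lemma 1:* For all $c>0$ and $n\ge1$,

$$V_c(z(n))-V_c(z(n-1))\ \ge\ \big[\gamma\min(c,1)-(1+c)e(n)\big]\,\|z(n-1)\|_\infty. \tag{3.5}$$

*Proof:* Put $z=z(n-1)$. The matrix $\rho\Lambda^{-1}$ multiplies $\|z'\|_\infty$ by $1+\gamma$ and $\|z''\|_\infty$ by at most $1-\gamma$. It therefore raises $V_c$ by at least

$$\gamma\,(c\|z'\|_\infty+\|z''\|_\infty)\ge\gamma\min(c,1)\|z\|_\infty.$$

Moreover, $\|z(n)-\rho\Lambda^{-1}z\|_\infty\le e(n)\|z\|_\infty$, and $V_c$ has Lipschitz constant at most $1+c$. ∎

Fix $n_0\ge0$ such that $e(n)\le\gamma/2$ for all $n>n_0$. Let $\mathcal B$ be the set of $a(0)\in\mathbb R^N$ for which $z(n)\to0$. It is a subspace because (3.4) is linear. The following theorem is proved in the Appendix by summing (3.5).

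*Theorem 1:* Under assumptions 1) and 2), the following hold for $a(0)\neq0$.

(i) If $a(0)\notin\mathcal B$, then $f(n)\to0$. If $a(0)\in\mathcal B$, then $f(n)\to\infty$.

(ii) If $f(m)<1$ for some $m\ge n_0$, then $f(n)\to0$. Also, $\dim\mathcal B\le N-M$.

(iii) Statement (3.2) holds if and only if $\mathcal B\cap\mathcal S=\{0\}$.

In words, the estimate aligns with the minimum eigenspace unless it starts in one proper subspace determined by the data. The convergence claims of [1] for a single eigenvector follow in these forms.

- *With the assertion used in [1].* If (3.3) holds, apply it with $m=n_0$. Part (ii) gives (3.2).
- *With a late start.* If the vector update is switched on at any instant $m\ge n_0$, and this instant is counted as time zero, then (3.2) holds with $\epsilon=1$. Property (3.3) is not needed.
- *With a random start.* If $a(0)$ has a density and is independent of the data, it lies outside $\mathcal B$ with probability one. Hence $f(n)\to0$ with probability one, with no closeness requirement and without (3.3).
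- *Near an undesired eigenvector.* Every neighborhood of such a vector contains points outside $\mathcal B$. No undesired eigenvector therefore attracts a neighborhood of itself.

### B. Extension to Multiple Eigenvectors

The extension in [1] uses convergence of the inflated matrices (2.5). This does not follow from $f(n)\to0$ alone, which controls neither the length of $a_1(n)$ nor, when $M>1$, its position inside $\mathcal S$. It is enough, however, that the inflated matrices vary slowly and that their eigenvalues converge. The same summation argument then gives the next theorem, also proved in the Appendix.

*Theorem 2:* Let assumptions 1) and 2) hold. Put $\beta_i^2=1-\lambda_i/(2\mu)$, and suppose that

$$\mu>\lambda_D/2,\qquad \lambda_i+\alpha\beta_i^2>\lambda_D\quad\text{for all }i<D. \tag{3.6}$$

There are proper subspaces $\mathcal B_1,\dots,\mathcal B_D$, with $\mathcal B_k$ determined by $\{R(n)\}$, $\mu$, $\alpha$, and $a_1(0),\dots,a_{k-1}(0)$, which have the following property. If $a_k(0)\notin\mathcal B_k$ for every $k$, then for all $k\le D$ and $i<k$,

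$$(R-\lambda_kI)a_k(n)\to0,\qquad \|a_k(n)\|^2\to\beta_k^2,\qquad a_i^T(n)a_k(n)\to0. \tag{3.7}$$

By Fubini's theorem, (3.7) holds for almost every choice of the $D$ initial vectors. The conditions $\mu>\lambda_N/2$ and $\alpha>2\mu$ of [1, (2.12)] imply (3.6), since they give $\lambda_i+\alpha\beta_i^2>2\mu>\lambda_N$.

## IV. A COUNTEREXAMPLE

We now show that (3.2) and (3.3) can both fail under the hypotheses of [1], even when $R(n)$ is generated from a time series by (2.4).

Take $N=2$ and $R(0)=R(1)=I$. Let $x(1),x(2),x(3)$ be $2,-1,4$. From $n=4$ on, let the data repeat the block $2,2,2,-2,-2,-2$. Then

$$2R(2)=\begin{bmatrix}2&-2\\-2&5\end{bmatrix},\qquad 3R(3)=\begin{bmatrix}18&-6\\-6&6\end{bmatrix},\qquad 4R(4)=\begin{bmatrix}22&2\\2&22\end{bmatrix}.$$

For $n\ge5$, both diagonal entries of $\mathbf x(n)\mathbf x^T(n)$ equal $4$. The off-diagonal entry averages $4/3$ over a period. Hence

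$$R(n)\to R=\begin{bmatrix}4&4/3\\4/3&4\end{bmatrix}.$$

All these matrices are positive definite, so the ergodicity and richness assumptions of [1] hold. The minimum eigenvector of $R$ is $[1,-1]^T$, and the other eigenvector is $[1,1]^T$.

Start exactly at the minimum eigenvector, $a(0)=[1,-1]^T$. Direct multiplication gives

$$R(1)R(2)R(3)\,[1,1]^T=4\,[1,-1]^T,$$

so $a(3)$ is a positive multiple of $[1,1]^T$. Every $R(n)$ with $n\ge4$ has equal diagonal entries, and therefore preserves this direction. Consequently,

$$f(0)=0,\qquad f(n)=\infty\quad\text{for all }n\ge3.$$

Dividing the data by $10$ produces the same example with $R^{-1}(1)=100I$, the initialization used in the simulations of [1]. The cause of the failure is that the first few covariance estimates need not preserve $\mathcal S$.

## V. CONCLUSIONS

For positive definite covariance estimates with a positive definite limit, the directional convergence of the algorithm of [1] follows from the single inequality (3.5). It holds for every initial vector outside a proper subspace. The local statement of [1] is true exactly when this subspace meets the minimum eigenspace only at the origin. This is so under the assertion (3.3), or after a late start, but not for every data record. Under (3.6), a similar argument covers the multiple eigenvector algorithm for almost every initialization.

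## APPENDIX

### A. Proof of Theorem 1

(i) Fix $c>0$. For all large $n$, the bracket in (3.5) exceeds a positive constant.

If $z(n)\not\to0$, then $\sum_n\|z(n)\|_\infty=\infty$. Summing (3.5) gives $V_c(z(n))\to+\infty$, so $f(n)<c$ for all large $n$.

If $z(n)\to0$, then $V_c(z(n))$ eventually increases, and its limit is $0$. It is therefore eventually nonpositive, so $f(n)\ge c$ for all large $n$.

Since $c$ is arbitrary, (i) follows.

(ii) By (3.5), $V_1(z(n))$ is nondecreasing for $n\ge n_0$. If it is positive at some $m\ge n_0$, it cannot tend to $0$. Hence $a(0)\notin\mathcal B$, and (i) applies. In particular, the invertible linear map $a(0)\mapsto z(n_0)$ sends $\mathcal B$ to a subspace that meets the $M$-dimensional space $\{z''=0\}$ only at $0$. Thus $\dim\mathcal B\le N-M$.

(iii) A nonzero $a(0)\in\mathcal B\cap\mathcal S$ has $f(0)=0$ and $f(n)\to\infty$, which contradicts (3.2). If there is no such vector, compactness gives a positive lower bound $\epsilon$ for $f(0)$ over the unit vectors of $\mathcal B$. Then $f(0)<\epsilon$ forces $a(0)\notin\mathcal B$, and (i) applies. ∎

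### B. Proof of Theorem 2

We need one preliminary result, which governs the lengths of the estimates.

*Lemma A.1:* Let $0<\kappa<1$ and $h(t)=t(1+t^2)/(\kappa+2t^2)$. If $t(n)>0$ and $t(n)/h(t(n-1))\to1$, then $t(n)\to\beta=\sqrt{1-\kappa}$.

*Proof:* Put $H(y)=\log[h(\beta e^y)/\beta]$. Then $H(0)=0$ and, with $s=\beta^2e^{2y}$,

$$\frac{dH}{dy}=1+\frac{2s}{1+s}-\frac{2s}{\kappa/2+s}\in(-1,1).$$

Given $\epsilon>0$, the number $\delta=\epsilon-\max(|H(\epsilon)|,|H(-\epsilon)|)$ is positive, and $|H(y)|\le\max(\epsilon,|y|-\delta)$ for all $y$. The sequence $y(n)=\log[t(n)/\beta]$ satisfies $y(n)=H(y(n-1))+o(1)$. For large $n$, therefore,

$$|y(n)|\le\max\big(2\epsilon,\ |y(n-1)|-\delta/2\big).$$

It follows that $|y(n)|\le2\epsilon$ eventually. ∎

*Proof of Theorem 2:* We prove (3.7), together with $a_k(n)-a_k(n-1)\to0$, by induction on $k$. Assume these statements for the units before the $k$th; for $k=1$ there is nothing to assume.

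*Step 1: The inflated matrices.* Put $S(n)=R_k(n)$. The sequences $S(n)$ and $S^{-1}(n)$ are bounded, and $S(n)-S(n-1)\to0$. Every limit point of $S(n)$ has the form

$$S=R+\alpha\sum_{i<k}\beta_i^2p_ip_i^T,$$

where the $p_i$ are orthonormal and $Rp_i=\lambda_ip_i$. All such $S$ have the same list of eigenvalues, namely $\lambda_i+\alpha\beta_i^2$ for $i<k$, and $\lambda_k,\dots,\lambda_N$. By (3.6), the least of these is $\lambda_k$, and

$$Su=\lambda_ku\quad\Longrightarrow\quad Ru=\lambda_ku\ \text{ and }\ p_i^Tu=0\ \ (i<k). \tag{A.1}$$

Choose $\sigma>\lambda_k$ so that no eigenvalue in the list lies in $(\lambda_k,\sigma]$.

*Step 2: An increasing quantity.* Let $w(0)=a_k(0)$ and $w(n)=\sigma S^{-1}(n)w(n-1)$, so that $a_k(n)$ is a positive multiple of $w(n)$. For $r\in(\lambda_k,\sigma]$, put

$$W_r(n)=w^T(n)[rI-S(n)]w(n).$$

Then $W_r(n)-W_r(n-1)=w^T(n-1)G(n)w(n-1)$, where

$$G(n)=\sigma^2S^{-2}(n)[rI-S(n)]-[rI-S(n-1)].$$

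The symmetric matrices $G(n)$ are bounded, and each of their limit points has the form $(\sigma^2S^{-2}-I)(rI-S)$. Its eigenvalues are $(\sigma^2/\nu^2-1)(r-\nu)$, with $\nu$ in the list above. Both factors are positive for $\nu=\lambda_k$, and both are negative otherwise. Hence there is $\delta>0$, depending on $r$ but not on $w(0)$, such that for all large $n$

$$W_r(n)-W_r(n-1)\ge\delta\|w(n-1)\|^2. \tag{A.2}$$

The index from which (A.2) holds is also independent of $w(0)$.

Let $\mathcal B_k$ be the subspace of initial vectors for which $w(n)\to0$. For large $m$, the matrix $S(m)$ has an eigenvalue below $\sigma$. Choose $w(0)$ so that $w(m)$ is a corresponding eigenvector. Then $W_\sigma(n)\ge W_\sigma(m)>0$ for all $n\ge m$, so $w(n)\not\to0$. Thus $\mathcal B_k$ is proper.

*Step 3: The direction.* Let $a_k(0)\notin\mathcal B_k$, and put $u(n)=w(n)/\|w(n)\|$. Summing (A.2) gives $W_r(n)\to+\infty$ for every $r\in(\lambda_k,\sigma]$. Therefore

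$$\limsup_{n\to\infty}\,u^T(n)S(n)u(n)\le\lambda_k.$$

Consider any subsequence along which $u(n),a_1(n),\dots,a_{k-1}(n)$ converge. The limits $u$ of $u(n)$ and $S$ of $S(n)$ satisfy $u^TSu\le\lambda_k$. Since $\lambda_k$ is the least eigenvalue of $S$, this forces $Su=\lambda_ku$. By (A.1) and boundedness,

$$(R-\lambda_kI)u(n)\to0,\qquad a_i^T(n)u(n)\to0\quad(i<k). \tag{A.3}$$

Likewise $[S(n)-\lambda_kI]u(n)\to0$. Since $S(n)-S(n-1)\to0$, this gives

$$S^{-1}(n)u(n-1)-u(n-1)/\lambda_k\to0. \tag{A.4}$$

Normalizing the first term in (A.4) shows that $u(n)-u(n-1)\to0$.

*Step 4: The length.* Put $t(n)=\|a_k(n)\|$. By (A.4), both $\|S^{-1}(n)u(n-1)\|$ and $u^T(n-1)S^{-1}(n)u(n-1)$ tend to $1/\lambda_k$. Substitute these limits in (2.2) and (2.3). Both terms in the denominator of (2.3) are positive, so whatever the size of $t(n-1)$ we obtain

$$t(n)/h(t(n-1))\to1,\qquad\text{with }\kappa=\lambda_k/(2\mu)\in(0,1).$$

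Lemma A.1 gives $t(n)\to\sqrt{1-\lambda_k/(2\mu)}$. As $a_k(n)=t(n)u(n)$, Step 3 now yields (3.7) and $a_k(n)-a_k(n-1)\to0$. This completes the induction. ∎
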